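# Global Convergence of Cadzow Plug-and-Play Gradient Descent at a Bandwidth-Independent Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cadzow plug-and-play gradient descent (CPGD) estimates the $N$ Fourier coefficients of a stream of $K$ Diracs from general linear measurements. Its original guarantee is local, requires an injective forward matrix, and involves a Lipschitz factor that grows like $\sqrt N$. We prove global guarantees for the unmodified iteration. For any fixed number of inner Cadzow passes, the factor $\sqrt N$ can be replaced, up to powers of $\log K$, by $\sqrt K$ for separated Diracs and by $K$ for arbitrary ones. Under the resulting condition, CPGD converges linearly from every initial point: to the true coefficients without noise, and to a unique fixed point below an explicit noise level. The order $\sqrt K$ is optimal. A further theorem covers non-injective forward matrices and gives global recovery from $O(K\log^2N)$ measurements. We also show that injectivity alone does not ensure local convergence, contrary to the original statement.**

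## I. Introduction

A periodic stream of Diracs is not bandlimited, yet finitely many of its Fourier coefficients determine it. This observation underlies finite rate of innovation (FRI) sampling [2]. In generalised FRI [3], the coefficients are observed through a linear map $G$ and must first be estimated. Simeoni, Besson, Hurley and Vetterli [1] proposed to do so with CPGD, which alternates a gradient step with $n$ passes of Cadzow denoising [4].

Their main result [1, Theorem 3 and Corollary 1] concerns injective $G$. It asserts that the CPGD update is locally Lipschitz with constant $\sqrt{P+1}\,L_\tau$. Here $L_\tau$ is the Lipschitz constant of the gradient step, and the window length $P$ is about $N/2$ in practice. This constant is below one only if the condition number of $G^HG$ is $1+O(P^{-1/2})$. The neighbourhoods are unspecified, the iterates are assumed to stay in them, and the limit is not compared with the true signal.

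Related work treats either the denoiser alone or other algorithms. Convergence of Cadzow's iteration is studied in [5], [6]. Low-rank Hankel methods [7]–[10] typically measure errors in the weighted norm induced by the Hankel matrix. The closest result is that of Wu, Cai, Xu and Yang [9]. They introduce a lifted restricted isometry property and prove that fast iterative hard thresholding, suitably initialised, succeeds with $O(\kappa_X^2K\log K\log^2N)$ weighted Gaussian measurements, where $\kappa_X$ is the condition number of the Hankel matrix. Finally, the principle that a restricted Lipschitz bound on a denoiser yields global recovery is well established [11], [12]. The difficulty for CPGD is to obtain such a bound, because its gradient step and its denoiser use different metrics.

In this paper, we bound Cadzow denoising in the unweighted Euclidean norm, with a constant independent of the bandwidth. The proof combines a multiscale estimate for diagonal averaging with the noncommutative maximal ergodic theorem of Junge and Xu [13]. The paper is organised as follows:

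- Section II fixes notation and gives a counterexample to the contraction claim of [1].
- Section III establishes the stability of Cadzow denoising.
- Section IV contains the main theorem, its optimality, and a guarantee for non-injective matrices.
- Section V treats two sampling schemes, and Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries

### A. The CPGD Iteration

Let $N=2M+1$, $1\le K\le P\le M$, $Q=P+1$ and $\Lambda=\log_2(4K)$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $c$ for absolute constants that may change from line to line. We set $\|Z\|_{(2K)}^2=\sum_{k\le2K}\sigma_k(Z)^2$.

After reversing its columns and indexing vectors from $0$, the Toeplitzification operator of [1] becomes
$$(Tz)_{ij}=z_{i+j},\qquad 0\le i<N-P,\quad 0\le j<Q.$$
This relabelling does not affect the algorithm. The entry $z_m$ occurs $\Gamma_m=\min(m+1,Q,N-m)$ times in $Tz$. The pseudoinverse $T^\dagger$ averages antidiagonals, and $TT^\dagger$ is the orthogonal projection onto the range of $T$. We have $\|Tz\|_F\le\sqrt Q\|z\|$ and $\|T^\dagger D\|\le\|D\|_F$.

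Let $\Pi_KZ$ be a best approximation of $Z$ of rank at most $K$. Our upper bounds hold however ties are broken. One Cadzow pass is $\mathcal C=T^\dagger\Pi_KT$, and CPGD is the iteration
$$x_{k+1}=H_n\big(x_k-2\tau G^H(Gx_k-y)\big).\tag{1}$$
The denoiser $H_n$ performs $n\ge1$ passes, each preceded by projection onto the Euclidean ball of radius $\rho$. Unless stated otherwise, $\rho=+\infty$, so that $H_n=\mathcal C^n$. The step size used in the experiments of [1] is $1/\beta$, with $\beta=2\|G\|^2$.

Throughout, $y=Gx+\epsilon\in\mathbb C^L$, and $X=Tx$ has rank at most $K$. Put
$$A=I-2\tau G^HG,\qquad L_\tau=\|A\|,\qquad \nu=2\tau G^H\epsilon.$$
The argument of $H_n$ in (1) is then
$$x+A(x_k-x)+\nu.\tag{2}$$

### B. Coherence of Dirac Streams

The *coherence* of $x$ is the smallest $\lambda\ge1$ such that $\|f\|_\infty^2\le(\lambda/Q)\|f\|^2$ for every $f$ in the range of $X$ or of $X^H$.

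*Proposition 1 (Coherence):* Let $x_m=\sum_{k=1}^Ka_ke^{-2\pi imt_k}$ with $t_k\in\mathbb R/\mathbb Z$. Then $\lambda\le20K^2$. If the $t_k$ are $2/Q$-separated, then $\lambda\le2K$ and $\sigma_K(X)\ge\frac Q2\min_k|a_k|$.

*Proof:* See Appendix A. ∎

### C. Injectivity Is Not Enough

Theorem 3 of [1] claims local contractivity for every injective $G$ when $|\tau\beta-1|<Q^{-1/2}$. Its Lemma B.1 infers from this a bound on $L_\tau$, but the inference fails for the smallest eigenvalue of $G^HG$. The claim itself is false.

*Example 1 (Divergence):* Let $N=3$, $P=K=1$, $x=(1,1,1)^\top$ and $\epsilon=0$. Choose $G$ with $G^HG=gg^\top+I/4$, where $g=(2,-3,2)^\top$. With $w=(1,-1,1)^\top$, we have $G^HGx=-\frac14x+\frac52w$. The gradient step therefore maps $(1+s)x$ to
$$(1+s+\tau s/2)\,x-5\tau s\,w.$$
The rank-one matrices $Tx$ and $Tw$ have equal norms and orthogonal row and column spaces. For $s>0$ and $0<\tau\le1/5$, the first pass removes the $w$ term and later passes change nothing. Starting from $(1+s)x$, we obtain
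$$x_k=x+s(1+\tau/2)^kx\qquad\text{for every }n.$$
Since $\beta=34.5$, this covers all the step sizes allowed in [1].

## III. Stability of Cadzow Denoising

### A. Frobenius Norm

Let $\chi(Z)=\sigma_{K+1}(Z)/\sigma_K(Z)$, with $\chi(Z)=0$ if $\operatorname{rank}Z\le K$. The next lemma is a standard prox-regularity argument; compare [14].

*Lemma 1 (Truncation):* If $Y=\Pi_KZ$ and $Y'=\Pi_KZ'$, then
$$\Big(1-\frac{\chi(Z)+\chi(Z')}2\Big)\|Y-Y'\|_F\le\|Z-Z'\|_{(2K)}.$$
In particular, $\|\Pi_KZ-X\|_F\le2\|Z-X\|_{(2K)}$.

*Proof:* If $\chi(Z)>0$, then $Y$ is also a best approximation of $Y+(Z-Y)/\chi(Z)$. Comparing it with $Y'$ gives
$$2\Re\langle Z-Y,Y'-Y\rangle\le\chi(Z)\|Y-Y'\|_F^2.$$
This is trivial if $\chi(Z)=0$. Add the symmetric inequality and use $\Re\langle Z-Z',Y-Y'\rangle\le\|Z-Z'\|_{(2K)}\|Y-Y'\|_F$, which holds because $Y-Y'$ has rank at most $2K$. ∎

*Proposition 2 (Drift of the Inner Passes):* Let $Y_j=\Pi_KT\mathcal C^{j-1}z$. For every $X'$ in the range of $T$,
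$$\|Y_n-X'\|_F\le\sqrt n\,\|Y_1-X'\|_F.$$
Consequently,
$$\|Y_n-X\|_F\le2\sqrt n\,\|T(z-x)\|_{(2K)}.\tag{3}$$

*Proof:* Let $Z_j=TT^\dagger Y_j$ and $g_j=\|Y_j-Z_j\|_F$. By Pythagoras and the optimality of $Y_{j+1}$,
$$g_{j+1}^2+\|Z_{j+1}-Z_j\|_F^2=\|Y_{j+1}-Z_j\|_F^2\le g_j^2.$$
Summing gives
$$\|Z_1-X'\|_F^2+\sum_{j<n}\|Z_{j+1}-Z_j\|_F^2+g_n^2\le\|Y_1-X'\|_F^2.$$
Now write $\|Y_n-X'\|_F^2=\|Z_n-X'\|_F^2+g_n^2$ and apply Cauchy–Schwarz to the $n$ increments that make up $Z_n-X'$. Lemma 1 then gives (3). ∎

### B. Euclidean Norm

Passing from (3) to Euclidean norms costs a factor $\sqrt Q$, because the extreme coefficients occur only a few times in $Tz$. The following key estimate removes this loss.

*Proposition 3 (Bandwidth-Independent Stability):* There is an absolute constant $c_0$ with the following property. Let $\rho\in[\|x\|,+\infty]$ and
$$\kappa=\sqrt\lambda\,(c_0\Lambda^{3/2})^n,\qquad r=\frac{\sigma_K(X)}{4\sqrt Q}.\tag{4}$$

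1. For every $z\in\mathbb C^N$, $\|H_nz-x\|\le\kappa\|z-x\|$.
2. On the closed ball of centre $x$ and radius $r/\kappa$, $H_n$ is single-valued and $\kappa$-Lipschitz.

*Proof:* See Appendix B. ∎

## IV. Global Convergence of CPGD

### A. Main Theorem

*Theorem 1 (Global Convergence):* Let $\rho\in[\|x\|,+\infty]$, let $\kappa$ and $r$ be as in (4), and assume $q:=\kappa L_\tau<1$.

1. For every $x_0\in\mathbb C^N$ and every $\epsilon$,
$$\|x_k-x\|\le q^k\|x_0-x\|+\frac{\kappa\|\nu\|}{1-q}.\tag{5}$$
2. If $\kappa\|\nu\|<(1-q)r$, the update (1) is a $q$-contraction of the closed ball of centre $x$ and radius $r$ into itself. It has exactly one fixed point in $\mathbb C^N$, and the iterates converge linearly to it from every $x_0$.

*Proof:* By (2) and Proposition 3, $\|x_{k+1}-x\|\le q\|x_k-x\|+\kappa\|\nu\|$, which gives (5).

Under the noise condition, the gradient step is $L_\tau$-Lipschitz and maps the ball of radius $r$ into that of radius $L_\tau r+\|\nu\|<r/\kappa$. By Proposition 3, the update is thus a $q$-contraction of the former ball into itself. By (5), every orbit enters this ball and every fixed point lies in it. Banach's theorem concludes the proof. ∎

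For fixed $n$, Proposition 1 shows that $\kappa$ is at most $\sqrt K$ for separated Diracs and at most $K$ for arbitrary ones, up to a constant and powers of $\Lambda$. These bounds depend neither on $N$ and $P$ nor on the amplitudes.

*Remark (Arbitrary Injective Matrices):* Let $G^HG$ have condition number $\kappa_G<\infty$, and let $\tau=1/\beta$. Performing $s$ gradient steps per denoising step replaces $A$ by $A^s$ and $\nu$ by $\sum_{j<s}A^j\nu$. Theorem 1 then applies with $q\le1/2$ once $s\ge\kappa_G\ln(2\kappa)$, whatever the bandwidth.

### B. Optimality of the Threshold

For $\lambda=K$ and fixed $n$, Theorem 1 requires $L_\tau$ to be below $K^{-1/2}$, up to logarithms. This order cannot be improved at any large bandwidth.

*Theorem 2 (Spurious Fixed Points):* There is an absolute constant $c$ with the following property. Let $K\ge cn\ln(2n)$ be odd, let $P=M$, and let $Q\ge2K+2$ be even. Then there exist a stream of $K$ Diracs with $\lambda=K$, an injective $G$ and a step size $\tau$ such that
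$$L_\tau\le\sqrt{cn\ln(2n)/K},$$
and such that noiseless CPGD has a fixed point $x'$ with $\|x'-x\|\ge\|x\|/6$.

*Proof:* See Appendix C. ∎

### C. Non-Injective Forward Matrices

The condition $L_\tau<1$ forces injectivity. However, all iterates after $x_0$ are averages of matrices of rank at most $K$, so it suffices to control
$$\delta=\max\big\{\|TAT^\dagger D\|_{(2K)}:\ \operatorname{rank}D\le2K,\ \|D\|_F\le1\big\}.$$
This is an analogue, for the unweighted gradient step, of the lifted isometry constant of [9]. It satisfies $\delta\le\sqrt Q\,L_\tau$, so it never exceeds the Lipschitz constant of [1].

*Theorem 3 (Global Convergence Without Injectivity):* Assume $q:=2\sqrt n\,\delta<1$, and let $\eta=2\sqrt n\,\|T\nu\|_{(2K)}$.

1. For every $x_0$, every $\epsilon$ and every $k\ge1$,
$$\|T(x_k-x)\|_F\le2\sqrt n\,q^{k-1}\|TA(x_0-x)\|_F+\frac\eta{1-q}.$$
2. If $\eta<(1-q)\sigma_K(X)/(2n+1)$, then CPGD has exactly one fixed point, and the iterates converge linearly to it from every $x_0$.

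*Proof:* See Appendix D. ∎

For $n=1$, part 1 is the usual hard thresholding argument [11]. Proposition 2 is what makes the loss polynomial in $n$. No coherence assumption is needed.

## V. Application to Two Sampling Schemes

In this section $P=M$. We begin with the testbed of [1].

*Corollary 1 (Irregular Time Samples):* Let $G_{lm}=e^{2\pi i(m-M)\theta_l}$, with $\theta_1,\dots,\theta_L$ independent and uniform on $[0,1)$. Let $\tau=1/\beta$ and $L\ge cnKN\ln^2N$. With probability at least $1-1/N$, Theorem 3 applies with $q\le1/2$. If $\epsilon\sim\mathcal N(0,\sigma_\epsilon^2I)$ is independent of $G$, then with probability at least $1-2/N$, for all $x$ and $x_0$,
$$\limsup_{k\to\infty}\frac1Q\|T(x_k-x)\|_F^2\le c\,\sigma_\epsilon^2\,\frac{nK\ln N}L.$$

In comparison, least squares has an error of order $\sigma_\epsilon^2N/L$. The condition $\sqrt Q\,L_\tau<1$ typically needs at least of the order of $N^2$ samples, since the off-diagonal entries of $G^HG/L$ have variance $1/L$.

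For the second scheme, partition the indices into the nonempty sets
$$\{m\le P:\ 2^s\le m+1<2^{s+1}\},\qquad\{m>P:\ 2^s\le N-m<2^{s+1}\},\qquad s\ge0.\tag{6}$$

*Corollary 2 (Compressive Measurements):* Let $G$ be block diagonal with respect to (6). Each block has $\ell=\lceil cnK\ln N\rceil$ rows and independent $\mathcal N(0,1/\ell)$ entries, so that $L=O(nK\ln^2N)$. Let $\tau=1/2$. With probability at least $1-1/N$, Theorem 3 applies with $q\le1/2$. In particular, noiseless CPGD then recovers every stream of at most $K$ Diracs from every initial point.

Both corollaries are proved in Appendix E. For fixed $n$, the count in Corollary 2 matches that of nuclear norm minimisation [10]. It avoids the factor $\kappa_X^2\log K$ and the initialisation of [9], though for a different Gaussian ensemble.

## VI. Conclusion

We have replaced the local analysis of CPGD by global convergence theorems with explicit error bounds and a unique limit. The admissible conditioning of the forward matrix does not depend on the bandwidth. For coherence of order $K$ and fixed $n$, it is determined up to logarithmic factors. Two questions remain open: whether $\sqrt K$ is also the right order for clustered Diracs, and whether $\kappa$ can be made polynomial in $n$.

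## Appendix A: Proof of Proposition 1

Every vector in the range of $X$ or $X^H$ is the restriction of some $f(j)=\sum_{k\le K}c_ku_k^j$, with $|u_k|=1$, to a window of $W\ge Q$ consecutive integers. Write $\|f\|$ for its norm on the window.

If the locations are $\Delta$-separated, the Montgomery–Vaughan inequality [15] gives $\|f\|^2\ge(W-1/\Delta)\sum|c_k|^2$. For $\Delta=2/Q$, the claims follow from $|f(j)|^2\le K\sum|c_k|^2$ and the Vandermonde factorisation of $X$.

The general bound is a discrete version of inequalities of Kós and Erdélyi [16], and we adapt their exponential weighting. We show that $|f(j)|^2\le20K^2\|f\|^2/W$ on the window. We may assume $W>20K^2$. After a translation and possibly a reflection, $j=0$ and the window contains $0,\dots,Kh-1$, where $h=\lfloor W/(2K)\rfloor\ge5W/(11K)$.

Let $f_l=(f(lh),\dots,f(lh+h-1))$ and $\zeta_k=u_k^h$, and let $S$ be the shift in $l$. Newton interpolation of $\zeta^l$ at $\zeta_1,\dots,\zeta_K$ gives
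$$f_l=\sum_{i<K}d_{l,i}\Big[\prod_{k\le i}(S-\zeta_k)f\Big]_0.$$
The divided difference $d_{l,i}$ is a sum of $\binom li$ unimodular monomials. Hence $\|f_l\|\le\sum_i\binom li2^i\|f\|\le3^l\|f\|$. With $\omega=6^{-1/h}$, this yields
$$\Sigma:=\sum_{j\ge0}\omega^{2j}|f(j)|^2\le\tfrac43\|f\|^2.$$

Let $\sum_jb_j\zeta^j$ be the Blaschke product with zeros $\omega u_k$. Then $\sum|b_j|^2=1$, $|b_0|=\omega^K$ and $\sum b_j\omega^jf(j)=0$. Cauchy–Schwarz gives $\omega^{2K}|f(0)|^2\le(1-\omega^{2K})(\Sigma-|f(0)|^2)$. Therefore
$$|f(0)|^2\le(1-\omega^{2K})\Sigma\le\frac{8K\ln6}{3h}\|f\|^2\le\frac{20K^2}W\|f\|^2.\qquad∎$$

## Appendix B: Proof of Proposition 3

The proof rests on three lemmas. For a vector $f$ of length at least $Q$, let $\mathcal M(f)^2$ be the largest mean of $|f_i|^2$ over its first $m$ or its last $m$ entries, for $1\le m\le Q$. Then $\mathcal M$ is a seminorm, and $\mathcal M(f)\le\|f\|_\infty$.

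*Lemma B.1 (Averaging a Low-Rank Matrix):* Let $D=\sum_k\sigma_ku_kv_k^H$ be a singular value decomposition with at most $2K$ nonzero terms. Let $\alpha_k=\mathcal M(Dv_k)^2+\mathcal M(D^Hu_k)^2$. Then
$$\|T^\dagger D\|^2\le\|D\|_F^2/Q+24\Lambda\sum_k\alpha_k.$$

*Proof:* By Cauchy–Schwarz, $\|T^\dagger D\|^2\le\sum_{i,j}|D_{ij}|^2/\Gamma_{i+j}$. The antidiagonals with $\Gamma_m=Q$ contribute at most $\|D\|_F^2/Q$. The others form two corners, which are treated alike.

For $s\ge0$, let $u_k^s$ and $v_k^s$ consist of the first $\min(2^s,Q)$ entries of $u_k$ and $v_k$. The top left corner contributes at most
$$2\sum_{s\ge0}2^{-s}\Big\|\sum_k\sigma_ku_k^s(v_k^s)^H\Big\|_F^2.\tag{7}$$
Both $\sigma_k^2\|u_k^s\|^2$ and $\sigma_k^2\|v_k^s\|^2$ are at most $2^s\alpha_k$. Discard the terms with $\alpha_k=0$ and put $t_k=\sigma_k^2/\alpha_k$. At scale $s$, call $k$ *large* if $t_k\ge2K\cdot2^s$, and *small* otherwise. Let $D_s^{\rm la}$ and $D_s^{\rm sm}$ be the corresponding parts of the inner sum in (7).

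Restoring the full orthonormal vectors $v_k$ can only increase the norm. Hence
$$2^{-s}\|D_s^{\rm sm}\|_F^2\le2^{-s}\sum_{k\text{ small}}\sigma_k^2\|u_k^s\|^2\le\sum_{k\text{ small}}\alpha_k\min(1,2^{-s}t_k).$$
For each $k$, at most $\Lambda$ scales satisfy $t_k/(2K)<2^s\le t_k$, and the scales with $2^s>t_k$ add at most $2\alpha_k$. The sum over $s$ is thus at most $(\Lambda+2)\sum\alpha_k$.

For the large terms, the triangle and Cauchy–Schwarz inequalities give
$$2^{-s}\|D_s^{\rm la}\|_F^2\le\Big(\sum_k\alpha_k\Big)\sum_{k\text{ large}}\frac{2^s}{t_k}.$$
Summed over $s$, each $k$ contributes at most $1/K$ to the last factor. The total is at most $2\sum\alpha_k$.

So (7) is at most $4(\Lambda+4)\sum\alpha_k\le12\Lambda\sum\alpha_k$. ∎

The next lemma uses a special case of [13, Theorem 0.1(i)]. Let $S$ be a unitary matrix, $Z\succeq0$ and $1<p<\infty$. Then there is a matrix $Z^*\succeq0$ such that
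$$\frac1m\sum_{i<m}S^iZS^{-i}\preceq Z^*\quad\text{for all }m\ge1,\qquad\|Z^*\|_p\le c\Big(\frac p{p-1}\Big)^2\|Z\|_p.\tag{8}$$
Here $\|\cdot\|_p$ is the Schatten norm, and $c$ does not depend on the dimension.

*Lemma B.2 (Maximal Inequality):* Let $h\in\mathbb C^N$, and let $w_k$ be at most $2K$ vectors with $\sum_kw_kw_k^H\preceq I$. Then
$$\sum_k\mathcal M\big((Th)w_k\big)^2\le c\Lambda^2\|h\|^2.$$
The same holds with $(Th)^H$ in place of $Th$.

*Proof:* Let $S$ be the cyclic shift on $\mathbb C^N$, $(Sh)_j=h_{j+1}$, and pad the $w_k$ with zeros. Then
$$|((Th)w_k)_i|^2=\bar w_k^H\,S^ihh^HS^{-i}\,\bar w_k.$$
Apply (8) to $Z=hh^H$, with $p/(p-1)=\Lambda$. Every mean over initial entries is at most $\bar w_k^HZ^*\bar w_k$. The matrix $\sum\bar w_k\bar w_k^H$ is a contraction of rank at most $2K$, so Hölder's inequality gives
$$\sum_k\bar w_k^HZ^*\bar w_k\le(2K)^{1/\Lambda}\|Z^*\|_p\le c\Lambda^2\|h\|^2.$$
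Reversing $h$ and the $w_k$ handles the final entries. The entries of $(Th)^H$ are $\bar h_{i+j}$, so the same argument applies to it. ∎

*Lemma B.3 (One Pass):* Suppose either that $z'=x$, or that $r>0$ and $\|z-x\|,\|z'-x\|\le r$. With $h=z-z'$ and an absolute constant $c_1\ge1$,
$$\|T(\mathcal Cz-\mathcal Cz')\|_F\le2\|Th\|_F,\qquad\|\mathcal Cz-\mathcal Cz'\|\le c_1\Lambda^{3/2}\Big(\|h\|+\sqrt{\lambda/Q}\,\|Th\|_F\Big).$$

*Proof:* Write $Y=\Pi_KTz=(Tz)R$ and $Y'=\Pi_KTz'=(Tz')R'$, with orthogonal projections $R$ and $R'$. Put $D=Y-Y'$ and $e=z'-x$. Then
$$D=(Th)R+X(R-R')+(Te)(R-R').\tag{9}$$
We claim that
$$\|D\|_F\le2\|Th\|_F,\qquad\|e\|\,\|R-R'\|_F\le\|Th\|_F/\sqrt Q.\tag{10}$$
If $z'=x$, this follows from Lemma 1 and $e=0$.

In the other case, let $\sigma=\sigma_K(X)$. Both $Tz$ and $Tz'$ are within $\sigma/4$ of $X$. By Weyl's inequality, their $K$-th singular values are at least $3\sigma/4$ and their ratios $\chi$ are at most $1/3$. The truncations are therefore unique, and Lemma 1 gives $\|D\|_F\le\frac32\|Th\|_F$. Take $R$ and $R'$ of rank $K$. Since $Y(I-R')=D(I-R')$,
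$$\|R-R'\|_F=\sqrt2\,\|R(I-R')\|_F\le\frac{\sqrt2\,\|D\|_F}{3\sigma/4}\le\frac{3\|Th\|_F}\sigma.$$
As $\|e\|\le\sigma/(4\sqrt Q)$, this proves (10), and with it the first assertion.

From (9) and (10) we obtain $\|X(R-R')\|_F\le4\|Th\|_F$. Let $v_k$ be the right singular vectors of $D$. The rows of $Te$ have norm at most $\|e\|$, so (9) and the definition of $\lambda$ give
$$\mathcal M(Dv_k)\le\mathcal M\big((Th)Rv_k\big)+\sqrt{\lambda/Q}\,\|X(R-R')v_k\|+\|e\|\,\|(R-R')v_k\|.$$
Square, sum over $k$, and apply Lemma B.2 with $w_k=Rv_k$:
$$\sum_k\mathcal M(Dv_k)^2\le c\Lambda^2\|h\|^2+c(\lambda/Q)\|Th\|_F^2.$$
The same argument with left singular projections bounds $\sum_k\mathcal M(D^Hu_k)^2$. Since $\mathcal Cz-\mathcal Cz'=T^\dagger D$, Lemma B.1 concludes the proof. ∎

We now prove Proposition 3. Put $a=c_1\Lambda^{3/2}$, $\kappa_j=\sqrt\lambda\,(2a)^j$ and $b_j=\|\mathcal C^jz-\mathcal C^jz'\|$. As long as Lemma B.3 applies,
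$$\|T(\mathcal C^jz-\mathcal C^jz')\|_F\le2^j\sqrt Q\,b_0,\qquad b_{j+1}\le a\big(b_j+2^j\sqrt\lambda\,b_0\big).$$
By induction, $b_j\le\kappa_jb_0$.

The lemma always applies when $z'=x$, because $\mathcal Cx=x$. It follows that if $z$ and $z'$ are within $r/\kappa_n$ of $x$, their first $n$ iterates stay within $r$ of $x$. The lemma then applies to this pair too. This proves both parts for $\rho=+\infty$, with constant $\kappa_n$.

For finite $\rho\ge\|x\|$, positive homogeneity of $\mathcal C$ gives $H_nz=t\,\mathcal C^nz$, where $t=\rho/\max(\rho,s)$ and $s=\max_{j<n}\|\mathcal C^jz\|$. We have
$$(1-t)\|x\|\le(s-\rho)_+\le\kappa_n\|z-x\|,$$
so part 1 holds with constant $2\kappa_n$. On the ball of radius $r/\kappa_n$, the map $z\mapsto t$ is $(\kappa_n/\rho)$-Lipschitz and $\|\mathcal C^nz\|\le\|x\|+r\le2\rho$. So part 2 holds with constant $3\kappa_n$. Take $c_0=6c_1$. ∎

## Appendix C: Proof of Theorem 2

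We construct a perturbation of small Euclidean norm that makes the denoiser erase a large peak at the edge of $x$.

Here $N=2Q-1$, and the matrices are $Q\times Q$, with indices taken modulo $Q$. Choose an integer $s\ge0$ such that $J:=(s+1)K/Q$ lies between $c'n\ln(2n)$ and $c'n\ln(2n)+1$, where $c'$ is a large absolute constant. By hypothesis we may assume $K\ge400J$. Let
$$x_m=\sum_{|k|\le(K-1)/2}e^{2\pi ik(m-s)/Q}.$$
Then $X=QBF$, where $B$ is the circulant projection onto these $K$ frequencies and $F$ is the reflection $j\mapsto s-j$. Thus $\lambda=K$ and $\|x\|^2\le2KQ$.

*Step 1: the corner of $X$.* Let $E$ be the projection onto the coordinates $0,\dots,s$. It commutes with $F$. Put $\gamma=\|(I-E)BE\|_F^2$. The entries of $B$ at cyclic distance $d$ from the diagonal are at most $\min(K/Q,1/(2d))$ in modulus. Therefore
$$\gamma\le2\sum_{1\le d\le Q/2}\min(d,s+1)\min\Big(\frac KQ,\frac1{2d}\Big)^2\le c(1+\ln J).$$
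For $c'$ large, it follows that
$$\sqrt{J-\gamma}-15\sqrt{n\gamma}\ge\sqrt J/2.\tag{11}$$

Let $H=BEB$. Expanding traces gives
$$\operatorname{tr}H=J,\qquad\operatorname{tr}(H-H^2)=\|(I-B)EB\|_F^2=\gamma,\qquad\|EBE\|_F^2=J-\gamma.$$
Let $W\preceq B$ be the spectral projection of $H$ for the eigenvalues above $1/2$. Then $\operatorname{rank}W\le2J$ and $\|H-W\|_F^2\le\operatorname{tr}(H-H^2)=\gamma$. Also $\|H-EBE\|_F\le2\sqrt\gamma$, because $H-EBE=EB(I-E)-(I-B)EB$.

Let $\tilde x$ equal $x$ for $m\le2s$ and vanish elsewhere. The matrix $T\tilde x/Q$ equals $EBEF$ plus some entries of the two off-diagonal blocks of $BF$, each of which has norm $\sqrt\gamma$. Hence
$$\|T\tilde x/Q-WF\|_F\le5\sqrt\gamma,\qquad\|T\tilde x\|_F\ge Q\sqrt{J-\gamma}.\tag{12}$$

*Step 2: the perturbation.* Choose a symmetric set of $\operatorname{rank}W$ frequencies disjoint from those of $x$, including $Q/2$ if this rank is odd. Let $B'$ be its circulant projection, and define $v$ like $x$ from this set. Then $v$ is real, $Tv=QB'F$ and $\|v\|^2\le4JQ$. With $t=K^{-1/2}$, put
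$$z=x+v-t\tilde x,\qquad\text{so that}\qquad\|z-x\|\le4\sqrt{JQ}.$$

By (12), $Tz/Q$ is within $5t\sqrt\gamma$ of $Z_0=(B+B'-tW)F$ in Frobenius norm. The matrix $Z_0$ has $K$ singular values equal to $1$, and its other nonzero ones equal $1-t$. Thus $\Pi_KZ_0=(B+B'-W)F$ and $\chi(Z_0)\le1-t$. Since $\chi(Tz)\le1$, Lemma 1 gives $\|\Pi_KTz/Q-\Pi_KZ_0\|_F\le10\sqrt\gamma$. Using (12) again,
$$\|\Pi_KTz-T(x+v-\tilde x)\|_F\le15Q\sqrt\gamma.$$

Let $x'=\mathcal C^nz$, computed with real singular vectors. By Proposition 2,
$$\|T(x'-x-v+\tilde x)\|_F\le15Q\sqrt{n\gamma}.$$
Restrict this to the antidiagonals $m\le2s$, on which $\Gamma_m\le2JQ/K$. By (11) and (12), we obtain $\|x'-x-v\|^2\ge KQ/8$. Since $K\ge400J$,
$$\|x'-x\|\ge\sqrt{KQ}/4\ge\|x\|/6.$$

*Step 3: the forward matrix.* The vectors $x'-x$ and $z-x$ are real. Some multiple $A$ of a symmetric orthogonal matrix therefore maps the first to the second, and $\|A\|\le16\sqrt{J/K}<1$. Take $G=(I-A)^{1/2}$, $\tau=1/2$ and $y=Gx$. By (2), the gradient step maps $x'$ to $z$, and the denoiser maps $z$ back to $x'$. ∎

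## Appendix D: Proof of Theorem 3

For $k\ge1$, write $x_k=T^\dagger Y^{(k)}$, where $Y^{(k)}$ is the last truncation computed at iteration $k$. Let $d_k=\|Y^{(k)}-X\|_F$, which is at least $\|T(x_k-x)\|_F$. Since $x_k-x=T^\dagger(Y^{(k)}-X)$, equations (2) and (3) give
$$d_1\le2\sqrt n\,\|TA(x_0-x)\|_F+\eta,\qquad d_{k+1}\le qd_k+\eta.$$
This proves part 1.

For part 2, put $t=\sigma_K(X)/(2n+1)$. Let $\mathcal B$ be the compact set of matrices of rank at most $K$ within Frobenius distance $t$ of $X$. Since $\eta<(1-q)t$, the map $Y^{(k)}\mapsto Y^{(k+1)}$ sends $\mathcal B$ into itself, and every orbit enters $\mathcal B$.

For a point of $\mathcal B$, (3) shows that all $n$ matrices to be truncated are within spectral distance $t$ of $X$. Their ratios $\chi$ are thus at most $t/(\sigma_K(X)-t)=1/(2n)$. By Lemma 1, the map is single-valued on $\mathcal B$, with Lipschitz constant at most
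$$\big(1-\tfrac1{2n}\big)^{-n}\delta\le2\delta\le q.$$
By Banach's theorem it has a fixed point $Y_\star$, and every orbit $x_k$ converges linearly to $T^\dagger Y_\star$. This vector is a fixed point of CPGD. It is the only one, since a fixed point is a constant orbit. ∎

## Appendix E: Proofs of Corollaries 1 and 2

Let $a(\theta)_m=e^{-2\pi i(m-M)\theta}$. We use two standard facts. First, $\|Te\|\le\sup_\theta|a(\theta)^He|$, since $Te$ is, up to relabelling, a section of a convolution operator. Second, the supremum of a trigonometric polynomial of degree at most $M$ is at most twice its maximum over $8N$ equispaced points.

*Proof of Corollary 1:* Let $A_0=I-G^HG/L$. The $m$-th entry of $A_0a(\theta)$ is, up to sign, the centred mean of the $L$ independent variables $a(\theta_l)_m\,a(\theta_l)^Ha(\theta)$. These are bounded by $N$ and have second moment $N$. Bernstein's inequality and a union bound over $m$ and the grid give, with probability at least $1-1/N$,
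$$\mu:=\sup_\theta\|A_0a(\theta)\|_\infty\le c\sqrt{N\ln N/L}.$$
For $\|D\|_F\le1$, we have $\|T^\dagger D\|_1\le(\sum_m\Gamma_m^{-1})^{1/2}\le c\sqrt{\ln N}$. As $A_0$ is Hermitian,
$$\|TA_0T^\dagger D\|_{(2K)}\le\sqrt{2K}\,\mu\,\|T^\dagger D\|_1\le c\mu\sqrt{K\ln N}.$$

The matrix $A_0$ is Toeplitz with zero diagonal. Up to unimodular factors, the first and last entries of $A_0a(\theta)$ are the two halves of its symbol. Hence $\|A_0\|\le2\mu$. For $\tau=1/\beta$, we have $A=(1-\omega)I+\omega A_0$ with $\omega=L/\|G\|^2$, and $0\le1-\omega\le\|A_0\|$. Therefore
$$\delta\le2\mu+c\mu\sqrt{K\ln N}\le\frac1{4\sqrt n}.$$

Given $G$, the variable $a(\theta)^H\nu$ is Gaussian with variance at most $\sigma_\epsilon^2N/\|G\|^2\le\sigma_\epsilon^2N/L$. A union bound over the grid gives $\|T\nu\|_{(2K)}\le c\sigma_\epsilon\sqrt{KN\ln N/L}$ with probability at least $1-1/N$. Theorem 3 and $Q\ge N/2$ give the error bound. ∎

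*Proof of Corollary 2:* We use the deviation inequality of [17]. Let $B$ have $\ell$ rows and independent $\mathcal N(0,1/\ell)$ entries, let $V$ be a bounded set of real vectors, and let $g$ be a standard Gaussian vector. With probability at least $1-2e^{-u^2}$,
$$\sup_{v\in V}\big|\|Bv\|-\|v\|\big|\le\frac c{\sqrt\ell}\Big(\mathbb E\sup_{v\in V}|\langle g,v\rangle|+u\sup_{v\in V}\|v\|\Big).\tag{13}$$

Let $\mathcal I$ be a set of (6) at level $s$. Then $|\mathcal I|\le2^s$, and $2^s\le\Gamma_m<2^{s+1}$ on $\mathcal I$. For a matrix $D$, define
$$f(D)=2^{s/2}(T^\dagger D)|_{\mathcal I},\qquad f'(D)=2^{-s/2}(T^*D)|_{\mathcal I},$$
where $T^*$ is the adjoint of $T$. Both vectors have norm at most $\sqrt2\|D\|_F$.

Let $V$ consist of their real and imaginary parts, for $\operatorname{rank}D\le4K$ and $\|D\|_F\le1$. Each of $\langle g,f(D)\rangle$ and $\langle g,f'(D)\rangle$ has the form $\langle T(w\odot g),D\rangle$, for a fixed weight vector $w$ with $\|w\|\le1$. The two facts above therefore give
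$$\mathbb E\sup_{v\in V}|\langle g,v\rangle|\le c\sqrt{K\ln N}.$$
Apply (13) to $V+V$ with $u=c\sqrt{\ln N}$, and polarise. Write $A_{\mathcal I}$ for the diagonal block of $A$. With probability at least $1-1/N$, for all $\mathcal I$ and all $D,D'$ of rank at most $4K$,
$$|\langle A_{\mathcal I}f(D),f'(D')\rangle|\le c\sqrt{K\ln N/\ell}\;\|D\|_F\|D'\|_F.\tag{14}$$

Now let $D$ and $D'$ have rank at most $2K$ and unit Frobenius norm. If $\mathcal I$ is of the first kind in (6), its antidiagonals lie in the region $2^{s-1}<\max(i,j)+1<2^{s+1}$. For the second kind, use the reflected region. The restriction $D_{\mathcal I}$ of $D$ to this region is a difference of two corner blocks, so its rank is at most $4K$. Each entry lies in at most four regions, so $\sum_{\mathcal I}\|D_{\mathcal I}\|_F^2\le4$. The same holds for $D'$. By (14) and Cauchy–Schwarz,
$$|\langle TAT^\dagger D,D'\rangle|=\Big|\sum_{\mathcal I}\big\langle A_{\mathcal I}f(D_{\mathcal I}),f'(D'_{\mathcal I})\big\rangle\Big|\le c\sqrt{K\ln N/\ell}.$$
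The supremum of the left side is $\delta$, so $\delta\le1/(4\sqrt n)$ for the stated $\ell$. ∎

## References

[1] M. Simeoni, A. Besson, P. Hurley and M. Vetterli, "CPGD: Cadzow plug-and-play gradient descent for generalised FRI," *IEEE Trans. Signal Process.*, vol. 69, 2021; arXiv:2006.06374.

[2] M. Vetterli, P. Marziliano and T. Blu, "Sampling signals with finite rate of innovation," *IEEE Trans. Signal Process.*, vol. 50, 2002.

[3] H. Pan, T. Blu and M. Vetterli, "Towards generalized FRI sampling with an application to source resolution in radioastronomy," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[4] J. A. Cadzow, "Signal enhancement: A composite property mapping algorithm," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 36, 1988.

[5] F. Andersson and M. Carlsson, "Alternating projections on nontangential manifolds," *Constr. Approx.*, vol. 38, 2013.

[6] D. Noll, "Alternating projections with applications to Gerchberg–Saxton error reduction," arXiv:2104.02161.

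[7] H. Wang, J.-F. Cai, T. Wang and K. Wei, "Fast Cadzow's algorithm and a gradient variant," arXiv:1906.03572.

[8] J.-F. Cai, T. Wang and K. Wei, "Fast and provable algorithms for spectrally sparse signal reconstruction via low-rank Hankel matrix completion," arXiv:1606.01567.

[9] X. Wu, J.-F. Cai, Z. Xu and Z. Yang, "Lifted restricted isometry property and fast algorithm for spectral compressed sensing with near-rank-optimal sample complexity," arXiv:2610.18032.

[10] J.-F. Cai, X. Qu, W. Xu and G.-B. Ye, "Robust recovery of complex exponential signals from random Gaussian projections via low rank Hankel matrix reconstruction," *Appl. Comput. Harmon. Anal.*, vol. 41, 2016.

[11] P. Jain, R. Meka and I. Dhillon, "Guaranteed rank minimization via singular value projection," in *Proc. NIPS*, 2010.

[12] Y. Traonmilin, J.-F. Aujol and A. Guennec, "Towards optimal algorithms for the recovery of low-dimensional models with linear rates," arXiv:2410.06607.

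[13] M. Junge and Q. Xu, "Noncommutative maximal ergodic theorems," *J. Amer. Math. Soc.*, vol. 20, 2007; arXiv:math/0505308.

[14] R. F. Barber and W. Ha, "Gradient descent with non-convex constraints: Local concavity determines convergence," *Inf. Inference*, vol. 7, 2018.

[15] H. L. Montgomery and R. C. Vaughan, "Hilbert's inequality," *J. London Math. Soc.*, vol. 8, 1974.

[16] G. Kós, "Two Turán type inequalities," *Acta Math. Hungar.*, vol. 119, 2008; T. Erdélyi, "Inequalities for exponential sums," arXiv:1602.02315.

[17] C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin, "A simple tool for bounding the deviation of random matrices on geometric sets," arXiv:1603.00897.
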